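\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{{\rm d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\lev}{L\'{e}vy }

\title[Optimal Stopping with a Trailing Absorbing Boundary]{Optimal Stopping with a Trailing Absorbing Boundary and No Positive Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study optimal stopping of a process $X$ and its running maximum $S$, absorbed when the drawdown $S-X$ reaches a prescribed level. Egami and Oryu treated this problem for spectrally negative \lev processes within the class of threshold strategies. We find the value over all stopping times, for Borel payoffs with a nonnegative reward and an integrable income and penalty. Here $X$ may be any conservative real Hunt process without positive jumps whose discounted upward exit probabilities are positive and continuous. Finitely many stopping points in each excursion suffice to approach the value. When finite, the value on the diagonal is the smallest solution of a scalar differential inequality with an explicit Hamiltonian.

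For spectrally negative \lev processes with non-monotone paths and atomless \lev measure, a constant drawdown limit $b$, and a terminal reward only, we also find the worst-case ratio of the value to the best threshold value, starting from a maximum. The ratio is one exactly when $X$ has no jumps smaller than $b$. Otherwise it is finite exactly when $X$ has a Gaussian part. Finally, we correct the closed-form solution of Egami and Oryu and their exit levels for a leveraged bank.
\end{abstract}

\maketitle
\noindent{\small\textbf{Key words:} Optimal stopping; running maximum; drawdown; spectrally negative processes; scale functions.\\
Mathematics Subject Classification (2020): Primary 60G40; Secondary 60G51, 60J25.}

\section{Introduction}

For a linear diffusion, an optimal stopping problem with a general reward amounts to finding a concave majorant; see Dayanik and Karatzas \cite{DK}. When the running maximum enters as a second variable, the main tool is Peskir's maximality principle \cite{Peskir}; see also \cite{EO2,RZe}. For spectrally negative \lev processes, problems with the maximum have been solved one payoff at a time: \cite{Ott,KO,Ott2} for capped Russian and lookback options, \cite{RZh} for an asset sale under anxiety about drawdowns, and \cite{PS} for a put terminated by a drawdown, with exponential jumps. Egami and Koike \cite{EK} give a systematic method for piecewise smooth rewards that depend on $X$ alone. We know of no solution that allows both jumps and a general payoff in the two variables.

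The problem studied here was posed by Egami and Oryu \cite{EO}. A process $X$ with running maximum $S$ is absorbed when $S-X$ reaches $b$. The decision maker collects a running income, receives a reward on stopping, and pays a penalty on absorption. The motivating example is a bank that restores its leverage whenever its assets set a record, so that its default level rises with it.

The main results of \cite{EO} concern spectrally negative \lev processes and threshold strategies, which stop when $S-X$ passes a level $l(S)$. Their Proposition 3.1 writes the best threshold value as a supremum of integrals, and their Proposition 3.2 evaluates it in closed form. Optimality among all stopping times is left to be verified case by case. It turns out that threshold strategies need not be optimal, and that the closed form omits a derivative term (Remark \ref{rem:wrong}). We prove the following.
\begin{itemize}
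\item Propositions \ref{prop:main} and \ref{prop:off} give the value over \emph{all} stopping times. The payoffs are Borel, with a nonnegative reward and the integrability condition \eqref{eq:int}. The drawdown limit may vary with $S$ or be infinite. The process is a Hunt process without positive jumps satisfying Assumption \ref{as:rate}, which covers every spectrally negative \lev process with non-monotone paths. Under boundedness and semicontinuity conditions, the value on the diagonal solves a scalar differential equation (Proposition \ref{prop:ode}).
\item In the \lev setting of \cite{EO} (Assumption \ref{as:levy}), the Hamiltonian of this equation is a supremum over thresholds once a bounded reward is replaced by a one-dimensional envelope (Proposition \ref{prop:repair}).
\item In the same setting, with a terminal reward only, Proposition \ref{prop:constant} gives the exact worst-case factor lost by using threshold strategies from a maximum.
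\end{itemize}

Our starting point is that a process which has jumped below a point must hit that point on its way back up. Finite sets can therefore replace general stopping regions, and the payoff of a finite set solves a triangular linear system. Several ingredients are borrowed. The reduction to one problem for each level of $S$ is from \cite{EO}. The exit rates are the differential exit parameters of Landriault, Li and Zhang \cite{LLZ} and Avram, Li and Li \cite{ALL}, and the staircase in our proofs goes back to Lehoczky \cite{Leh}. Adding or deleting one stopping point at a time is in the spirit of Sonin \cite{Sonin}. Avram and Goreac \cite{AG} treat the choice of a drawdown boundary as a deterministic control problem. Selecting the smallest solution is the counterpart of the maximality principle \cite{Peskir,KO}.

Section \ref{sec:model} sets up the model, solves the problem within one excursion and recalls scale functions. Section \ref{sec:solution} contains the main results. Section \ref{sec:bank} returns to the bank.

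\section{Mathematical Model}\label{sec:model}

Let $X$ be a Hunt process on $\R$ with infinite lifetime, a Borel transition function and no positive jumps. Stopping times refer to its augmented natural filtration and may be infinite. A payment due at an infinite time is zero. Under $\p^{x,s}$, $x\le s$, we have $X_0=x$ and $S_t=s\vee\sup_{t'\le t}X_{t'}$, and we write $Y=S-X$. Fix $q\ge0$ and a Borel function $b:\R\to(0,\infty]$ that is bounded away from zero on compact sets. Put
\[
\xi(s):=s-b(s),\qquad \zeta:=\inf\{t\ge0:X_t\le\xi(S_t)\},
\]
\[
T_c:=\inf\{t\ge0:X_t\ge c\},\qquad T_a^-:=\inf\{t\ge0:X_t\le a\},\qquad T^-_{-\infty}:=\infty .
\]
We use three consequences of quasi-left-continuity. Almost surely, $T^-_{a'}\uparrow T^-_a$ as $a'\downarrow a$. For fixed $c>s$, almost surely $S_t<c$ for all $t<T_c$. Lastly, $\zeta$ equals almost surely a Borel functional of $s$ and the path, namely $\lim_n\inf\{t\in\mathbb{Q}_+:X_t<\xi(S_t)+(1\wedge b(S_t))/n\}$.

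For $\xi(s)<x\le s$ the problem is
\begin{equation}\label{problem}
\begin{split}
\bar V(x,s):=\sup_\tau\E^{x,s}\Big[&\int_0^{\tau\wedge\zeta}e^{-qt}f(X_t,S_t)\diff t\\
&+\1_{\{\tau<\zeta\}}e^{-q\tau}g(X_\tau,S_\tau)-\1_{\{\tau\ge\zeta\}}e^{-q\zeta}k(X_\zeta,S_\zeta)\Big].
\end{split}
\end{equation}
The functions $f,g,k$ are real and Borel, $g\ge0$, and for every such starting point
\begin{equation}\label{eq:int}
\E^{x,s}\Big[\int_0^\zeta e^{-qt}|f(X_t,S_t)|\diff t+e^{-q\zeta}|k(X_\zeta,S_\zeta)|\Big]<\infty .
\end{equation}
Let $N(x,s)$ be the payoff of $\tau=\infty$, a Borel function. By the strong Markov property, the payoff of any $\tau$ is $N(x,s)+\E^{x,s}[e^{-q\tau}(g-N)(X_\tau,S_\tau);\tau<\zeta]$. We may replace $\tau$ by $\infty$ on the event that $g\le N$ at time $\tau$. Hence $\bar V=N+V$, where
\begin{equation}\label{eq:V}
V(x,s):=\sup_\tau\E^{x,s}\big[e^{-q\tau}h(X_\tau,S_\tau);\tau<\zeta\big],\qquad h:=(g-N)^+ .
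\end{equation}
We set $h=V=0$ for $x\le\xi(s)$ and write $v(s):=V(s,s)$.

The process will enter the solution only through
\[
p_a(x,c):=\E^x\big[e^{-qT_c};T_c<T_a^-\big],\qquad x\le c,\quad -\infty\le a<c .
\]
This vanishes for $x\le a$, and $p_a(x,c)=p_a(x,y)p_a(y,c)$ for $x\le y\le c$, $a<y$. The following is assumed throughout.

\begin{assump}\label{as:rate}
There is a Borel function $\lambda(r,a)\in[0,\infty)$, defined for $-\infty\le a<r$, nondecreasing and right-continuous in $a$, such that
\[
p_a(x,c)=\exp\Big(-\int_x^c\lambda(r,a)\diff r\Big)>0,\qquad a<x\le c .
\]
\end{assump}

Our class of problems is invariant under increasing homeomorphisms of $\R$. The next lemma thus shows that the existence of $\lambda$ is only a choice of coordinate. It applies, for example, to regular diffusions on $\R$.

\begin{lemma}\label{lem:coordinate}
Suppose that $c\mapsto p_a(x,c)$ is positive and continuous on $[x,\infty)$ for all real $a<x$. Then Assumption \ref{as:rate} holds after an increasing homeomorphism of $\R$.
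\end{lemma}
\begin{proof}
By multiplicativity, $-\log p_a(x,c)=\Lambda_a([x,c])$ for an atomless Radon measure $\Lambda_a$ on $(a,\infty)$. As $a'\downarrow a\ge-\infty$, we have $p_{a'}(x,c)\uparrow p_a(x,c)$. Let $\mathsf m$ be Lebesgue measure plus a finite atomless measure with respect to which every $\Lambda_a$, $a\in\mathbb{Q}$, is absolutely continuous. Choose finite $\mathsf m$-densities of these measures that are nondecreasing in $a$. Let $\lambda(r,a)$ be their infimum at $r$ over rational indices in $(a,r)$. By dominated convergence, $-\log p_a(x,c)=\int_x^c\lambda(r,a)\mathsf m(\diff r)$ for every $a<x$. Take a distribution function of $\mathsf m$ as the new coordinate.
\end{proof}

\subsection{The problem within one excursion}
Fix $s$ and $K\in[0,\infty)$, and abbreviate $\xi=\xi(s)$ and $p_a=p_a(\cdot,s)$. Let $h^K(x):=h(x,s)$ for $x<s$ and $h^K(s):=K$. If regaining the maximum is worth $K$, the value is
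\[
u_s(x;K):=\sup_{\tau\le T_s}\E^x\big[e^{-q\tau}h^K(X_\tau);\tau<T_\xi^-\big].
\]
Call $\phi\ge0$ \emph{superharmonic} if $\E^x[e^{-q\tau}\phi(X_\tau);\tau<T^-_\xi]\le\phi(x)$ for all $x\in(\xi,s]$ and $\tau\le T_s$. For $\tau\le T_s$, the strong Markov property gives
\begin{equation}\label{eq:mart}
\E^x\big[e^{-q\tau}p_a(X_\tau);\tau<T_a^-\big]=p_a(x).
\end{equation}
Consequently
\begin{equation}\label{eq:submart}
\E^x\big[e^{-q\tau}p_a(X_\tau);\tau<T_\xi^-\big]\ge p_a(x),\qquad \xi\le a<s .
\end{equation}
Equality holds if $a=\xi$. It also holds if $\tau$ is at most the first hitting time of $a$, because $X\le a$ from $T_a^-$ up to that time.

Let $A=\{a_1<\dots<a_n\}\subset(\xi,s)$, possibly empty, and put $a_0:=\xi$, $a_{n+1}:=s$. Define $c_0,\dots,c_n$ successively by the triangular system
\begin{equation}\label{eq:system}
\sum_{j<i}c_j\,p_{a_j}(a_i)=h^K(a_i),\qquad i=1,\dots,n+1,
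\end{equation}
and put $U_s^{A,K}:=\sum_{j=0}^nc_jp_{a_j}$. Thus $U_s^{A,K}$ interpolates $h^K$ on $A\cup\{s\}$. The last equation reads $\sum_jc_j=K$, and only $c_n$ depends on $K$. Let $\theta_A:=\inf\{t\ge0:X_t\in A\cup\{s\}\}$. The equality cases of \eqref{eq:submart} yield
\begin{equation}\label{eq:U}
U_s^{A,K}(x)=\E^x\big[e^{-q\theta_A}h^K(X_{\theta_A});\theta_A<T_\xi^-\big].
\end{equation}

\begin{lemma}\label{lem:finite}
There are finite sets $A_1,A_2,\dots$ such that $U_s^{A_i,K}\uparrow u_s(\cdot;K)$ pointwise and, for each of them, $c_j\le0$ for all $j\ge1$. The function $u_s(\cdot;K)$ is superharmonic and equals $\sup_AU_s^{A,K}$.
\end{lemma}
\begin{proof}
We drop $s$ and $K$ from $U$. Given a finite $B\subset(\xi,s)$, choose $A\subset B$ maximizing $\sum_{x\in B}U^A(x)$. For $z\in B$, uniqueness in \eqref{eq:system} gives
\begin{equation}\label{eq:exchange}
U^{A\cup\{z\}}-U^{A\setminus\{z\}}=\big(h(z,s)-U^{A\setminus\{z\}}(z)\big)\chi ,
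\end{equation}
where $\chi$ interpolates $\1_{\{z\}}$ on $A\cup\{z,s\}$. We have $\chi(z)=1$, and $\chi\ge0$ by \eqref{eq:U}.

If $z\notin A$, maximality gives $U^A(z)\ge h(z,s)$. If $z=a_j\in A$, it shows that the factor in front of $\chi$ is nonnegative. In the system for $\chi$, the coefficients with index below $j-1$ vanish and the one with index $j-1$ is positive. The equation at $a_{j+1}$ then forces the coefficient of $p_z$ to be negative. Since $p_z$ does not occur in $U^{A\setminus\{z\}}$, we get $c_j\le0$.

By \eqref{eq:submart}, $R_B:=U^A$ is superharmonic. It dominates $h^K$ on $B\cup\{s\}$, so by \eqref{eq:U} it dominates $U^{A'}$ for every $A'\subset B$. Hence $R_B$ increases with $B$, and $R:=\sup_BR_B$ satisfies $h^K\le R\le u_s(\cdot;K)$.

Superharmonicity with $\tau=T_y$ shows that $R_B/p_\xi$ is nonincreasing, and so is $R/p_\xi:(\xi,s]\to[0,\infty]$. Choose increasing sets $B_i$ with $R_{B_i}\uparrow R$ on a countable dense set that contains $s$ and the discontinuities of $R/p_\xi$. By monotonicity the convergence holds everywhere. So $R$ is a superharmonic majorant of $h^K$, which gives $R\ge u_s(\cdot;K)$.
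\end{proof}

\subsection{Scale functions}
Suppose in this subsection that $X$ is a spectrally negative \lev process with non-monotone paths, Laplace exponent $\psi$, Gaussian coefficient $\sigma$ and \lev measure $\Pi$. Let $\Phi$ be the largest root of $\psi=q$. The scale function $W=W^{(q)}$ is the continuous function on $[0,\infty)$ with Laplace transform $1/(\psi-q)$; see \cite{KKR}. One has
\[
p_a(x,c)=\frac{W(x-a)}{W(c-a)},\qquad -\infty<a<x\le c .
\]
The function $\eta:=W'_-/W$ is positive, left-continuous and nonincreasing, with $\eta(\infty)=\Phi$. So Assumption \ref{as:rate} holds with $\lambda(r,a)=\eta(r-a)$.

The following is the setting of \cite{EO}. It is in force for the rest of this subsection, and later only where stated.

\begin{assump}\label{as:levy}
$X$ is a spectrally negative \lev process with non-monotone paths, $\Pi$ has no atoms, and $b$ is a finite constant.
\end{assump}

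Now $W\in C^1(0,\infty)$. If $\sigma>0$, then $W\in C^2(0,\infty)$, $W(0)=0$ and $W'(0+)=2/\sigma^2$. Let $\tau_z:=\inf\{t:Y_t\ge z\}$. When $Y_0<z$, a strict inequality gives almost surely the same time. For $z>0$ define
\begin{align*}
G_z(\diff y)&:=W(\diff y)-\eta(z)W(y)\diff y\quad\text{on }[0,z),\\
\gamma(z)&:=\frac{\sigma^2}{2}\Big(\frac{W'(z)^2}{W(z)}-W''(z)\Big),\\
\mu_z(\phi)&:=\gamma(z)\phi(z)+\int G_z(\diff y)\int\Pi(\diff x)\,\phi(y-x)\1_{\{y-x>z\}} .
\end{align*}
Here $W(\diff y)$ has mass $W(0)$ at the origin, and $\gamma:=0$ if $\sigma=0$. We also put $\mu_0(\phi):=W(0)\int\phi(-x)\Pi(\diff x)$. The measure $\mu_z$ has no atom other than possibly $z$. It is the discounted law, under the excursion measure of $Y$, of the position at first passage over $z$. By Pistorius \cite{Pis} and Mijatovi\'c and Pistorius \cite[Theorem 1 and (3.7)]{MP}, for $r\ge s$,
\begin{equation}\label{eq:drawdown}
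\begin{gathered}
\E^{s,s}[e^{-qT_r};T_r<\tau_z]=e^{-\eta(z)(r-s)},\qquad
\E^{s,s}\int_0^{\tau_z}e^{-qt}\1_{\{Y_t\in\diff y\}}\diff t=\frac{G_z(\diff y)}{\eta(z)},\\
\E^{s,s}[e^{-q\tau_z};S_{\tau_z}\in\diff r,\,Y_{\tau_z}\in\diff y]=e^{-\eta(z)(r-s)}\diff r\,\mu_z(\diff y).
\end{gathered}
\end{equation}
Moreover, from $Y_0=y\in(0,z)$, the discounted probability that $Y_{\tau_z}=z$ and $Y$ has not hit zero earlier is $\frac{\sigma^2}{2}(W'(z-y)-\eta(z)W(z-y))$; see \cite[(2.6)]{MP}.

\begin{lemma}\label{lem:levy}
Under Assumption \ref{as:levy} the following hold.
\begin{enumerate}
\item[(i)] For $z,z'>0$, $\mu_z(1)\le\eta(z)$ and $\int_{\{y<z'\}}W(z'-y)\mu_z(\diff y)=W(z')(\eta(z)-\eta(z'))^+$.
\item[(ii)] If $\phi$ is bounded, continuous and zero near the origin, then $z\mapsto\mu_z(\phi)$ is continuous on $[0,b]$.
\item[(iii)] If $\sigma>0$, then $\inf_{0<z\le b}z\gamma(z)>0$.
\end{enumerate}
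\end{lemma}
\begin{proof}
(i) By \eqref{eq:drawdown}, $\mu_z(\phi)=\eta(z)\E^{0,0}[e^{-q\tau_z}\phi(Y_{\tau_z})]$, which gives the inequality. The identity is trivial for $z'\le z$. For $z'>z$, let $J$ be the integral divided by $W(z')$. The strong Markov property at $\tau_z$ gives
\[
e^{-\eta(z')m}=e^{-\eta(z)m}+J\int_0^me^{-\eta(z)r}e^{-\eta(z')(m-r)}\diff r .
\]
Differentiate at $m=0$.

(ii) At a fixed $z>0$, the pair $(\tau_z,Y_{\tau_z})$ is almost surely continuous in $z$. From the left this is quasi-left-continuity, and from the right it holds because the strict and weak passage times agree. As $z\downarrow0$, we have $\eta(z)\int_0^zW\le W(z)-W(0)\to0$. So $G_z\to W(0)\delta_0$ in total variation, and $\mu_z(\phi)\to\mu_0(\phi)$.

(iii) By (i), $\eta(y)-\eta(z)\le\eta(y)W(z-y)/W(z)$ for $y<z$. Since $W'$ is continuous and positive on $[0,b]$, the density of $G_z$ is at most $C(z-y)/z$ for a constant $C$. Thus
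\[
z\mu_z((z,\infty))\le C\int_0^zy\,\Pi(-\infty,-y)\diff y\to0\qquad(z\downarrow0).
\]
As $z\mu_z(1)=z\eta(z)\E^{0,0}[e^{-q\tau_z}]\to1$, we get $z\gamma(z)\to1$. Next, the Markov property of the excursion at its passage over $z$ gives
\[
\gamma(z+\delta)\ge\gamma(z)\,\frac{\sigma^2}{2}\big(W'(\delta)-\eta(z+\delta)W(\delta)\big).
\]
The factor after $\gamma(z)$ tends to $1$ as $\delta\downarrow0$, uniformly in $z\ge z_0>0$. In finitely many steps this bounds $\gamma$ away from zero on $[z_0,b]$.
\end{proof}

\section{Explicit Solution}\label{sec:solution}

We return to a general $X$. For a finite set $A\subset(\xi(s),s)$ with coefficients \eqref{eq:system}, put
\begin{equation}\label{eq:H}
\begin{gathered}
\lambda_s(A):=\lambda(s,a_n),\qquad F_s(A):=\sum_{j<n}c_j\big(\lambda(s,a_n)-\lambda(s,a_j)\big),\\
H(s,K):=\sup_A\big\{F_s(A)-\lambda_s(A)K\big\},\qquad K\ge0 .
\end{gathered}
\end{equation}
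Note that $F_s(A)$ does not depend on $K$, and that $F_s(A)-\lambda_s(A)K=-\sum_{j=0}^nc_j\lambda(s,a_j)$. The Hamiltonian $H$ may take the value $+\infty$. It is convex and nonincreasing in $K$, and $A=\emptyset$ gives $H(s,K)\ge-\lambda(s,\xi(s))K$. Both $H(s,K)$ and $u_s(x;K)$ are suprema of Borel functions over a Borel set of parameters, so they are universally measurable \cite[Proposition 7.47]{BS}.

To interpret $H$, we describe the first passage below a fixed floor.

\begin{lemma}\label{lem:kernel}
For each $a\in\R$ there is a kernel $\nu_a(r,\diff x)$ from $(a,\infty)$ to $(-\infty,a]$ such that
\begin{equation}\label{eq:kernel}
\E^{s,s}\big[e^{-qT_a^-};X_{T_a^-}\in\diff x,\,S_{T_a^-}\in\diff r\big]=p_a(s,r)\,\nu_a(r,\diff x)\,\diff r,\qquad r\ge s>a .
\end{equation}
For almost every $r$ it satisfies
\begin{equation}\label{eq:moments}
\nu_a(r,1)\le\lambda(r,a),\qquad \nu_a\big(r,p_z(\cdot,r)\big)=\big(\lambda(r,a)-\lambda(r,z)\big)^+\quad\text{for all }z\in[-\infty,r).
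\end{equation}
\end{lemma}
\begin{proof}
Let $M_s$ be the measure on the left of \eqref{eq:kernel}. For $z<a<s<m$, the strong Markov property at $T_a^-$ gives $p_z(s,m)=p_a(s,m)+\int_{\{r<m\}}p_z(x,m)M_s(\diff x,\diff r)$. Dividing by $p_z(s,m)$, we obtain
\begin{equation}\label{eq:Ms}
\begin{split}
\int_{\{r<m\}}\frac{p_z(x,r)}{p_z(s,r)}M_s(\diff x,\diff r)&=1-\frac{p_a(s,m)}{p_z(s,m)}\\
&=\int_s^m\frac{p_a(s,r)}{p_z(s,r)}\big(\lambda(r,a)-\lambda(r,z)\big)\diff r .
\end{split}
\end{equation}
For $z=-\infty$ the integrand on the left is strictly positive. Hence the $r$-marginal of $M_s$ is absolutely continuous, and disintegration gives \eqref{eq:kernel}. One kernel serves for all $s$, because $M_s=p_a(s,s')M_{s'}$ on $\{r\ge s'\}$.

For almost every $r$, \eqref{eq:Ms} gives the identity in \eqref{eq:moments} for all rational $z<a$. It extends to all $z<a$ by right-continuity and monotone convergence. For $z\ge a$ both sides vanish. The inequality follows from
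\[
M_s(r<m)\le1-p_a(s,m)=\int_s^mp_a(s,r)\lambda(r,a)\diff r,\qquad a<s<m.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:H}
Fix $a\in\R$. For almost every $r$ with $\xi(r)\le a<r$, the following hold for all $K,C\ge0$.
\begin{enumerate}
\item[(i)] $\nu_a(r,U_r^{A,K})-\lambda(r,a)K=F_r(A)-\lambda_r(A)K$ for every finite $A\subset(\xi(r),a]$.
\item[(ii)] $\nu_a(r,u_r(\cdot;K))-\lambda(r,a)K\le H(r,K)$.
\item[(iii)] If $h(\cdot,r)\le K+C(1-p_a(\cdot,r))$ on $(\xi(r),r)$, then $H(r,K)\le C\lambda(r,a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For any $A$, \eqref{eq:moments} and $\sum_jc_j=K$ give
\[
\nu_a(r,U_r^{A,K})-\lambda(r,a)K=-\sum_{j=0}^nc_j\lambda(r,a\wedge a_j).
\]
This proves (i). If $c_j\le0$ for $j\ge1$, the right side is at most $-\sum_jc_j\lambda(r,a_j)\le H(r,K)$. So (ii) follows from Lemma \ref{lem:finite} and monotone convergence.

In (iii), the function $K+C(1-p_a(\cdot,r))$ is superharmonic by \eqref{eq:submart}, so it dominates $U_r^{A,K}$. Take a rational $a'\in(a\vee a_n,r)$. By (i) and \eqref{eq:moments} for $a'$,
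\[
F_r(A)-\lambda_r(A)K\le C\lambda(r,a')-C\big(\lambda(r,a')-\lambda(r,a)\big)=C\lambda(r,a).\qedhere
\]
\end{proof}

By (i) with $K=0$ and rational $a$, for almost every $r$ each $F_r(A)$ is a nonnegative linear functional of $h(\cdot,r)$. The proof used nothing about the kernels beyond \eqref{eq:moments}. Under Assumption \ref{as:levy}, Lemma \ref{lem:levy}(i) therefore shows that (i)--(iii) hold for \emph{every} $r$, with $\nu_a(r,\cdot)$ replaced by the image of $\mu_{r-a}$ under $y\mapsto r-y$.

\subsection{When $X_0=S_0$}
A \emph{plan} from $s$ consists of a level $m\ge s$ and finite sets $A(r)\subset(\xi(r),r-\epsilon]$, $s\le r\le m$, which are Borel in $r$. The number $\epsilon>0$ may depend on the plan. The plan stops at
\[
T_m\wedge\inf\{t\ge0:X_t\in A(S_t)\}.
\]
Let $\phi(r)$ be its payoff in \eqref{eq:V} from $(r,r)$, and suppose first that $h$ is bounded. Cut $[s,m]$ into finitely many intervals $[r_0,r_1]$, each with a floor $a<r_0$ such that $A(r)\cup\{\xi(r)\}\subset[-\infty,a]$ for $r\in[r_0,r_1]$. Starting from such an $r$, neither stopping nor absorption occurs before $T_a^-\wedge T_{r_1}$. From a state $(x,y)$ with $y<m$, the remaining payoff is $U_y^{A(y),\phi(y)}(x)$ by \eqref{eq:U}. Hence \eqref{eq:kernel} and Lemma \ref{lem:H}(i) give
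\[
\phi(r)=p_a(r,r_1)\phi(r_1)+\int_r^{r_1}p_a(r,y)\Big[F_y(A(y))+\big(\lambda(y,a)-\lambda_y(A(y))\big)\phi(y)\Big]\diff y .
\]
So $\phi$ is absolutely continuous, with $\phi'(r)=\lambda_r(A(r))\phi(r)-F_r(A(r))$ almost everywhere and $\phi(m)=h(m,m)$. The coefficient $\lambda_r(A(r))\le\lambda(r,a)$ is integrable. Solving the equation,
\begin{equation}\label{eq:plan}
\phi(s)=\int_s^me^{-\int_s^r\lambda_y(A(y))\diff y}F_r(A(r))\,\diff r+e^{-\int_s^m\lambda_y(A(y))\diff y}h(m,m).
\end{equation}
By truncation and monotone convergence, this holds for unbounded $h$ too.

A \emph{supersolution} on $[s,\infty)$ is a real function $w$ of locally bounded variation such that $w(r)\ge h(r,r)$, the function $H(r,w(r))$ is locally integrable, and
\[
m\mapsto w(m)+\int_s^mH(r,w(r))\,\diff r\quad\text{is nonincreasing.}
\]

\begin{proposition}\label{prop:main}
Under Assumption \ref{as:rate}, for every Borel $h\ge0$ and every $s$, the value over all stopping times is
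\begin{equation}\label{eq:main}
v(s)=\sup_{(m,A(\cdot))}\Big\{\int_s^me^{-\int_s^r\lambda_y(A(y))\diff y}F_r(A(r))\,\diff r+e^{-\int_s^m\lambda_y(A(y))\diff y}h(m,m)\Big\},
\end{equation}
where the supremum is over plans from $s$. Moreover, $v(s)<\infty$ if and only if a supersolution on $[s,\infty)$ exists, and then $v$ is the smallest one.
\end{proposition}

\begin{proof}
Let $\tilde v(s)$ be the right side of \eqref{eq:main}. By \eqref{eq:plan}, $h(s,s)\le\tilde v(s)\le v(s)$. It suffices to prove that $\tilde v$ is a supersolution on $[s,\infty)$ when $\tilde v(s)<\infty$, and that every supersolution dominates $v$. We use integration by parts in the following form. For locally integrable $\ell,\varphi$ and $w$ of locally bounded variation,
\begin{equation}\label{eq:IF}
w+\int(\varphi-\ell w)\ \text{ is nonincreasing}\iff e^{-\int\ell}w+\int e^{-\int\ell}\varphi\ \text{ is nonincreasing}.
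\end{equation}

\emph{Step 1: $\tilde v$ is a supersolution.} Take a plan $(m,A(\cdot))$ from $s$, and put $\ell(r)=\lambda_r(A(r))$, $\varphi(r)=F_r(A(r))$. Plans can be concatenated, so $e^{-\int\ell}\tilde v+\int e^{-\int\ell}\varphi$ is nonincreasing on $[s,m]$. In particular $\varphi$ is integrable, and $\tilde v$ is finite and of bounded variation there. By \eqref{eq:IF},
\begin{equation}\label{eq:step1}
\tilde v(s')\ge\tilde v(m)+\int_{s'}^m\big[F_r(A(r))-\lambda_r(A(r))\tilde v(r)\big]\diff r,\qquad s\le s'\le m .
\end{equation}
Let $H_n$ be the supremum in \eqref{eq:H} over sets of at most $n$ points, all at distance at least $1/n$ from the maximum. Then $H_n\uparrow H$. The supremum of a Borel function over the sections of a Borel set admits universally measurable approximate maximizers \cite[Proposition 7.50]{BS}. Replacing such a selection by $\emptyset$ on a Lebesgue null set makes it Borel. So there is a plan for which the integrand in \eqref{eq:step1} is at least $\min\{H_n(r,\tilde v(r)),n\}-1/n$ almost everywhere. These functions increase in $n$ and have the integrable lower bound $-\lambda(r,\xi(r))\tilde v(r)-1$. Monotone convergence proves the claim.

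\emph{Step 2: an estimate near the diagonal.} Let $w$ be a supersolution on $[s,\infty)$ and put $u(x,r):=u_r(x;w(r))$, so that $u(r,r)=w(r)$. Given $\epsilon>0$, choose levels $s=r_0<r_1<\dots\to\infty$ and floors $d_i$ with
\[
\sup_{[r_i,r_{i+1}]}\xi\le d_i<r_i,\qquad r_{i+1}-d_i\le\epsilon .
\]
Let $h_\epsilon(x,r):=0$ if $r\in[r_i,r_{i+1})$ and $d_i<x<r$, and let $h_\epsilon:=h$ elsewhere.

Fix $i$ and write $a=d_i$, $m=r_{i+1}$, $\rho=T_a^-\wedge T_m$. For $r\in[r_i,m]$ put
\[
P(r):=\E^{r,r}\big[e^{-q\rho}u(X_\rho,S_\rho)\big]=p_a(r,m)w(m)+\int_r^mp_a(r,y)\,\nu_a(y,u(\cdot,y))\,\diff y .
\]
By Lemma \ref{lem:H}(ii), the left statement in \eqref{eq:IF} holds with $\ell=\lambda(\cdot,a)$ and $\varphi(y)=\nu_a(y,u(\cdot,y))$. Hence $p_a(r_i,\cdot)(w-P)$ is nonincreasing. It vanishes at $m$, so
\begin{equation}\label{eq:gap}
0\le(w-P)(y)\le(w-P)(r)\frac{p_a(y,m)}{p_a(r,m)},\qquad r\le y\le m .
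\end{equation}
Start from $(r,r)$ with $r<m$. Let $\tau$ be any stopping time and $E:=\{\tau<\rho,\ X_\tau=S_\tau\}$. Before $\rho$, the reward $h_\epsilon$ vanishes off the diagonal. Therefore
\begin{align*}
\E^{r,r}\big[e^{-q\tau}h_\epsilon(X_\tau,S_\tau);\tau<\rho\big]
&\le\E^{r,r}\big[e^{-q\tau}P(X_\tau);E\big]+\E^{r,r}\big[e^{-q\tau}(w-P)(X_\tau);E\big]\\
&\le\E^{r,r}\big[e^{-q\rho}u(X_\rho,S_\rho);E\big]+(w-P)(r).
\end{align*}
The second line uses the strong Markov property for the first term, and \eqref{eq:gap} with \eqref{eq:mart} for the second. Since $E$ is disjoint from $\{\rho\le\tau\}$,
\begin{equation}\label{eq:phase}
\E^{r,r}\big[e^{-q\tau}h_\epsilon(X_\tau,S_\tau);\tau<\rho\wedge\zeta\big]+\E^{r,r}\big[e^{-q\rho}u(X_\rho,S_\rho);\rho\le\tau,\ \rho<\zeta\big]\le u(r,r).
\end{equation}

\emph{Step 3: iteration.} From $(x,r)$ with $x<r$, inequality \eqref{eq:phase} holds with $\rho=T_r$ and right side $u(x,r)$, by the definition of $u$. Start from $(x,s)$ and let $0=\rho_0\le\rho_1\le\cdots$ be the successive ends of these two kinds of phase. Given $\mathcal F_{\rho_n}$, on $\{\rho_n\le\tau\}$ the time $\tau-\rho_n$ is a stopping time of the shifted path. The strong Markov property and induction thus give
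\[
\E^{x,s}\big[e^{-q\tau}h_\epsilon(X_\tau,S_\tau);\tau<\rho_n\wedge\zeta\big]+\E^{x,s}\big[e^{-q\rho_n}u(X_{\rho_n},S_{\rho_n});\rho_n\le\tau,\ \rho_n<\zeta\big]\le u(x,s).
\]
A completed phase from the diagonal either reaches the next level $r_{i+1}$ or crosses $[d_i,r_i]$ downward. A c\`adl\`ag path does this finitely often in bounded time, so $\rho_n\to\infty$. Let $n\to\infty$ and then $\epsilon\to0$. Since $h_\epsilon\to h$ pointwise, Fatou's lemma gives
\begin{equation}\label{eq:upper}
V(x,s)\le u_s(x;w(s)).
\end{equation}
In particular $v(s)\le w(s)$, and the same applies at every higher level.
\end{proof}

\begin{proposition}\label{prop:ode}
Suppose that $v$ is finite, that $h(x,r)$ is bounded when $r$ stays in a compact set, and that $h$ is upper semicontinuous at each point $(s,s)$. Then $v$ is left-continuous and the set $\{s:v(s)>h(s,s)\}$ is open. On this set $v$ is locally absolutely continuous and
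\begin{equation}\label{eq:ode}
v'(s)+H(s,v(s))=0\quad\text{almost everywhere.}
\end{equation}
\end{proposition}

\begin{remark}\label{rem:unique}
Since $H$ is nonincreasing in $K$, the distance between two solutions of \eqref{eq:ode} is nondecreasing in $s$. A solution on an interval is therefore determined by a finite limit at the right end.
\end{remark}

\begin{proof}[Proof of Proposition \ref{prop:ode}]
Fix $s$ and $h(s,s)<K_0<K_1<K_2$. There are $a<s$ and a compact neighborhood $I$ of $s$ such that, for $r\in I$, we have $\xi(r)\le a<r$ and $h(x,r)\le K_0$ when $x>a$. Let $C$ bound $h$ for $r\in I$. By Lemma \ref{lem:H}(iii),
\[
-K\lambda(r,a)\le H(r,K)\le C\lambda(r,a),\qquad K\ge K_0,\ \text{a.e. }r\in I .
\]
Being convex and nonincreasing, $H(r,\cdot)$ is then Lipschitz on $[K_1,\infty)$ with a constant that is integrable over $I$. So if $s'<s\le m$ and $m-s'$ is small, the problem
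\[
w'=-H(r,w),\qquad w(m)=v(m)\vee K_2,
\]
has a solution $w>K_1$ on $[s',m]$. As $v$ is locally bounded, the oscillation of $w$ tends to zero with $m-s'$. Continued by $v$ beyond $m$, the function $w$ is a supersolution. Hence $v\le w$.

Taking $m=s$ and letting $K_2\downarrow h(s,s)$, we find $v(s-)\le v(s)$. A supersolution has no upward jumps, so $v$ is left-continuous.

If $v(s)>h(s,s)$, take $K_2<v(s)$ and $m>s$. For small $m-s'$, the inequality $v(s)\le w(s)$ forces $v(m)>K_2$, so $w(m)=v(m)$. Then, on $[s',m]$,
\[
v(r)\ge v(m)+\int_r^mH(y,v(y))\diff y\ge v(m)+\int_r^mH(y,w(y))\diff y=w(r).
\]
Thus $v=w>K_1$ near $s$, which proves the remaining claims.
\end{proof}

\subsection{When $S_0>X_0$}
Let $\hat h(x,s):=u_s(x;h(s,s))$. This is the value for someone who must stop no later than the return to the maximum. It depends on the reward only through $h(\cdot,s)$, and Lemma \ref{lem:finite} computes it.

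\begin{proposition}\label{prop:off}
Let $\xi(s)<x\le s$. If $v(s)=\infty$, then $V(x,s)=\infty$. If $v(s)<\infty$, then
\begin{equation}\label{eq:final}
\bar V(x,s)=N(x,s)+\sup_AU_s^{A,v(s)}(x).
\end{equation}
If in addition $h(\cdot,s)$ is bounded, then $(V-\hat h)(\cdot,s)$ is nonnegative and nondecreasing. Thus, with
\[
l^*(s):=\inf\{z\in[0,b(s)):V(s-z,s)=\hat h(s-z,s)\},\qquad\inf\emptyset:=b(s),
\]
we have $V>\hat h\ge h$ for $s-x<l^*(s)$, and $V=\hat h$ for $s-x>l^*(s)$.
\end{proposition}
\begin{proof}
The first claim holds because $p_{\xi(s)}(x,s)>0$. In \eqref{eq:final}, the upper bound is \eqref{eq:upper} with $w=v$, together with Lemma \ref{lem:finite}. For the lower bound, stop in $A$ before $T_s$ and follow a nearly optimal plan afterwards.

Clearly $V\ge\hat h$. Let $x<y\le s$, $\theta=\theta_A\wedge T_y$ and $U=U_s^{A,v(s)}$. If $\theta<T_y$, then $U(X_\theta)=h(X_\theta,s)\le\hat h(X_\theta,s)$. Also $U(y)\le V(y,s)$. As $\hat h(\cdot,s)$ is superharmonic,
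\[
U(x)=\E^x\big[e^{-q\theta}U(X_\theta);\theta<T^-_{\xi(s)}\big]\le\hat h(x,s)+(V-\hat h)(y,s).
\]
Take the supremum over $A$.
\end{proof}

\begin{remark}
Apart from the point at depth $l^*(s)$, the stopping region $\{V=h\}$ at level $s$ is the part of $\{\hat h=h\}$ deeper than $l^*(s)$. Rewards at higher maxima affect it through this one number. A jump across the threshold may land where $\hat h>h$, and then one should wait. A Borel reward need not admit an optimal stopping time, but when the value is finite the rules above come arbitrarily close to it.
\end{remark}

Together with \eqref{eq:ode}, the next result takes the place of \cite[Proposition 3.2]{EO}.

\begin{proposition}\label{prop:repair}
Let Assumption \ref{as:levy} hold and let $h(\cdot,s)$ be bounded. Put $\hat F_s(z):=\int\hat h(s-y,s)\mu_z(\diff y)$. Then
\begin{equation}\label{eq:Hhat}
H(s,K)=\sup_{0<z\le b}\Big\{\hat F_s(z)-\frac{W'(z)}{W(z)}K\Big\},\qquad K\ge h(s,s).
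\end{equation}
If $\sigma>0$, $v(s)<\infty$ and $0<l^*(s)<b$, then $l^*(s)$ is the smallest maximizer for $K=v(s)$.
\end{proposition}

\begin{remark}\label{rem:wrong}
For $f=k=0$, \cite[Proposition 3.2]{EO} asserts that $v(s)=\max_zF_s(z)W(z)/W'(z)$, where their $F_s(z)$ integrates $g$ in place of $\hat h$. This amounts to dropping $v'$ from \eqref{eq:ode}, and it fails even without jumps. Indeed, let $g$ be bounded and continuous, zero for $s\le0$ and positive for $s>0$. The asserted formula gives $v(-1)=0$, whereas stopping at $T_1$ earns $e^{-2\eta(b)}g(1,1)>0$.
\end{remark}

\begin{proof}[Proof of Proposition \ref{prop:repair}]
Inside $\mu_z$, functions of $x$ are read at $x=s-y$. Since $\hat h(\cdot,s)\le u_s(\cdot;K)$, Lemma \ref{lem:H}(ii) gives ``$\ge$'' in \eqref{eq:Hhat}. Conversely, for any $A$ and $z=s-a_n$, Lemma \ref{lem:H}(i) gives $F_s(A)=\mu_z(U_s^{A,0})\le\hat F_s(z)$, while $\lambda_s(A)=\eta(z)$.

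For the last claim let $K=v(s)$ and $\Psi(z):=\mu_z(V(\cdot,s))-\eta(z)K$. Take $A_i$ from Lemma \ref{lem:finite}, and fix $0<z<l^*(s)$. If $A_i$ meets $[s-z,s)$, a path from $s-z$ hits $A_i$ before $s$. Then $U_s^{A_i,K}(s-z)\le\hat h(s-z,s)<V(s-z,s)$, which is possible for only finitely many $i$. For the other $i$, Lemma \ref{lem:H}(i) shows that $\mu_{z'}(U_s^{A_i,K})-\eta(z')K$ does not depend on $z'\in(0,z]$. So $\Psi$ is constant on $(0,l^*(s))$. The constant is at most $H(s,K)$ by Lemma \ref{lem:H}(ii). It is at least every $F_s(A)-\lambda_s(A)K$, by Lemma \ref{lem:H}(i) with small $z'$. Hence it equals $H(s,K)$.

Next, let $\phi$ be bounded and superharmonic. Stopping at $\theta_{\{y\}}$ gives
\[
\phi(x)\ge\phi(y)\,\frac{p_\xi(x)-p_y(x)}{p_\xi(y)}.
\]
Since $W(0)=0$, the fraction tends to $1$ when $x$ and $y$ tend to the same point of $(\xi,s)$. So $V(\cdot,s)$ and $\hat h(\cdot,s)$ are continuous there, and they agree at depth $l^*(s)$. By Lemma \ref{lem:levy}(ii) and $\mu_z(\{b\})=0$, the function $\Psi$ is continuous on $(0,b)$. Therefore $\hat F_s(l^*(s))-\eta(l^*(s))K=\Psi(l^*(s))=H(s,K)$. For $z<l^*(s)$, we have $\hat F_s(z)-\eta(z)K\le\Psi(z)-\gamma(z)(V-\hat h)(s-z,s)<H(s,K)$.
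\end{proof}

\subsection{When only threshold strategies are used}
Let Assumption \ref{as:levy} hold and let $f=k=0$, so that $h=g$ on $\{s-x<b\}$. For Borel $l:\R\to[0,b]$ put $\tau(l):=\inf\{t:Y_t\ge l(S_t)\}$. Let $v_{\rm th}(s)$ be the supremum of the payoffs of these rules from $(s,s)$, and write $h_r(y):=h(r-y,r)$.

We need two instances of the compensation formula for excursions; see \cite[Section 3.1]{EO} and \cite{LVZ}. If $l$ is bounded away from zero on $[s,m)$ and $l(m)=0$, the payoff of $\tau(l)$ is
\begin{equation}\label{eq:threshold}
\int_s^me^{-\int_s^r\eta(l(y))\diff y}\mu_{l(r)}(h_r)\,\diff r+e^{-\int_s^m\eta(l(y))\diff y}h(m,m).
\end{equation}
For any $l$, the rule can stop with $Y>0$ at level $r$ only when the excursion at that level first reaches $[l(r),\infty)$. So, if $h$ vanishes near the diagonal,
\begin{equation}\label{eq:thbound}
v_{\rm th}(s)\le\int_s^\infty\sup_{0\le z\le b}\mu_z(h_r)\,\diff r .
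\end{equation}

For a finite set of depths $Z\subset(0,b)$, write
\[
F_s(s-Z)=\sum_{z\in Z}\pi_Z(z)h_s(z),\qquad\eta_Z:=\eta(\min(Z\cup\{b\})).
\]
The weights $\pi_Z(z)\ge0$ are determined by $W$ and $b$ through \eqref{eq:system} and \eqref{eq:H}. For one point, Lemma \ref{lem:levy}(i) gives
\begin{equation}\label{eq:onepoint}
\pi_{\{z\}}(z)=\frac{W(b)(\eta(z)-\eta(b))}{W(b-z)}=\gamma(z)+\int_{(z,b)}\frac{W(b-y)}{W(b-z)}\mu_z(\diff y).
\end{equation}

\begin{proposition}\label{prop:constant}
Let Assumption \ref{as:levy} hold and $f=k=0$. Let $C^*$ be the least $C\ge1$ such that $v\le Cv_{\rm th}$ for every Borel reward $g\ge0$, with $C^*=\infty$ if there is none.
\begin{enumerate}
\item[(i)] If $\sigma>0$, then $\displaystyle C^*=\sup_Z\sum_{z\in Z}\frac{\pi_Z(z)}{\gamma(z)}<\infty$.
\item[(ii)] If $\sigma=0$ and $\Pi(-b,0)>0$, then $C^*=\infty$.
\item[(iii)] $C^*=1$ if and only if $\Pi(-b,0)=0$.
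\end{enumerate}
The constant is unchanged if only continuous rewards with compact support are allowed.
\end{proposition}

\begin{proof}
\emph{Upper bounds.} Let $w(s)\le v_{\rm th}(s)$ be the supremum of \eqref{eq:threshold}. We may suppose that $w(s)<\infty$. Step 1 of the proof of Proposition \ref{prop:main} applies with thresholds in place of finite sets. It shows that $w$ is a supersolution on $[s,\infty)$ for the Hamiltonian
\[
H_{\rm th}(r,K):=\sup_{0<z\le b}\{\mu_z(h_r)-\eta(z)K\}.
\]
Suppose that $C\ge1$ satisfies
\begin{equation}\label{eq:compare}
H(r,CK)\le CH_{\rm th}(r,K)\quad\text{for all $r$ and $K\ge0$}.
\end{equation}
Then $Cw$ is a supersolution for $H$, and Proposition \ref{prop:main} gives $v(s)\le Cv_{\rm th}(s)$.

If $\Pi(-b,0)=0$, then $\mu_z$ does not charge $(z,b)$. By Lemma \ref{lem:H}(i), $F_r(r-Z)=\mu_z(h_r)$ for $z=\min(Z\cup\{b\})$. So \eqref{eq:compare} holds with $C=1$.

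Now let $\sigma>0$ and let $C$ be the supremum in (i). By \eqref{eq:onepoint}, $C\ge1$. By Lemma \ref{lem:levy}(iii) and $W(b-y)/W(b)\le e^{-\eta(b)y}$, there is $M$ with $1/\gamma(y)\le M(1-W(b-y)/W(b))$ on $(0,b)$. Lemma \ref{lem:H}(iii), applied to the reward $1/\gamma$ with $K=0$ and $a=r-b$, gives $C\le M\eta(b)<\infty$.

Given $Z$, put $\alpha_z:=\pi_Z(z)/(C\gamma(z))$ for $z\in Z$, and $\alpha_b:=1-\sum_{z\in Z}\alpha_z\ge0$. We have $\gamma(z)h_r(z)\le\mu_z(h_r)$, and $\eta_Z\ge\eta(z)$ on $Z\cup\{b\}$. Hence
\[
F_r(r-Z)-\eta_ZCK\le C\sum_{z\in Z\cup\{b\}}\alpha_z\big(\mu_z(h_r)-\eta(z)K\big)\le CH_{\rm th}(r,K).
\]
This is \eqref{eq:compare}.

\emph{Lower bounds.} Suppose that $v\le Cv_{\rm th}$ for all continuous rewards with compact support, where $C<\infty$. Let $\phi\ge0$ vanish outside a nonempty finite set $Z\subset(0,b)$. Choose continuous $\phi_i\downarrow\phi$ with compact support in $(0,b)$, and take
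\[
g(x,r):=2\,(1-|r|/\delta)^+\,\phi_i(r-x).
\]
The plan $m=\delta$, $A(r)=r-Z$, and the bound \eqref{eq:thbound}, give
\[
\delta e^{-\eta_Z\delta}\sum_{z\in Z}\pi_Z(z)\phi(z)\le v(0)\le Cv_{\rm th}(0)\le C\delta\max_{0\le z\le b}\mu_z(\phi_i).
\]
Divide by $\delta$ and let $\delta\downarrow0$. By Lemma \ref{lem:levy}(ii), the functions $z\mapsto\mu_z(\phi_i)$ are continuous on a compact interval, and they decrease in $i$. Their maxima therefore converge to the maximum of the limit. The limit is $\gamma(z)\phi(z)$ on $Z$ and zero elsewhere, since $\mu_z$ has no atom other than $z$. Thus
\begin{equation}\label{eq:lower}
\sum_{z\in Z}\pi_Z(z)\phi(z)\le C\max_{z\in Z}\gamma(z)\phi(z).
\end{equation}
For $\sigma>0$, the choice $\phi=1/\gamma$ on $Z$ completes (i).

Finally, if $\Pi(-b,0)>0$, choose $z\in(0,b/2)$ with $\Pi(z-b,-z)>0$. Then $\mu_z((z,b))>0$, so $\pi_{\{z\}}(z)>\gamma(z)$ by \eqref{eq:onepoint}. Now \eqref{eq:lower} forces $C>1$ if $\sigma>0$, and is impossible if $\sigma=0$. This proves (ii) and (iii).
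\end{proof}

\section{The Bank's Problem}\label{sec:bank}

In the example of \cite[Section 4]{EO}, $e^X$ is the value of a bank's assets and $e^{-b}$ is its maximal leverage ratio. The payoffs are $f=e^{x/2}$, $g=e^x$ and $k=0$. We determine the record levels at which the bank should exit at once.

Let Assumption \ref{as:levy} hold and let $q>\max\{0,\psi(1)\}$, so that $\eta(b)\ge\Phi>1$. By spatial homogeneity, $N(x,s)=e^{s/2}\omega(s-x)$. From \eqref{eq:drawdown}, the strong Markov property and the resolvent of $X$ killed outside an interval \cite{KKR},
\begin{align*}
\omega(0)&=\frac{1}{\eta(b)-1/2}\int e^{-y/2}G_b(\diff y),\\
\omega(y)&=\frac{W(b-y)}{W(b)}\Big(\omega(0)+\int_0^be^{-z/2}W(z)\diff z\Big)-\int_y^be^{-z/2}W(z-y)\diff z .
\end{align*}
By \eqref{eq:exchange} and Lemma \ref{lem:H}(i), deleting from $A$ a point where $h=0$ does not decrease $F_s(A)-\lambda_s(A)K$. We may therefore omit the positive part in $h$ when computing the Hamiltonian:
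\begin{equation}\label{eq:Hbank}
H(s,K)=\sup_Z\Big\{\sum_{z\in Z}\pi_Z(z)\big(e^{s-z}-e^{s/2}\omega(z)\big)-\eta_ZK\Big\}.
\end{equation}
Put $w_0(s):=e^s-e^{s/2}\omega(0)$ and
\[
L(Z):=(\eta_Z-\tfrac12)\omega(0)-\sum_{z\in Z}\pi_Z(z)\omega(z),\qquad Q(Z):=\eta_Z-1-\sum_{z\in Z}\pi_Z(z)e^{-z}.
\]

\begin{proposition}\label{prop:bank}
Under these assumptions $Q>0$, and $\bar V(s,s)=e^s$ if and only if $s\ge s^*$, where
\[
e^{s^*/2}:=\sup_Z\frac{L(Z)}{Q(Z)} .
\]
This level satisfies
\begin{equation}\label{eq:bounds}
\frac{1}{\eta(b)-1}\int e^{-y/2}G_b(\diff y)\le e^{s^*/2}\le\frac{\Phi-1/2}{(\Phi-1)(q-\psi(1/2))}.
\end{equation}
On $(-\infty,s^*)$, the function $v$ is the unique nonnegative locally absolutely continuous solution of \eqref{eq:ode}, \eqref{eq:Hbank} with $v(s^*-)=w_0(s^*)$.
\end{proposition}

\begin{proof}
Apply \eqref{eq:plan} to the reward $e^x$ and the plan $s=0$, $m=1$, $A(r)=r-Z$. Its payoff is $1-Q(Z)\int_0^1e^{-(\eta_Z-1)r}\diff r$. This is less than $1$, because $e^{X_t-\psi(1)t}$ is a martingale, $q>\psi(1)$, and the plan stops at a positive time. So $Q(Z)>0$.

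The choice $Z=\emptyset$ gives the lower bound in \eqref{eq:bounds}. That bound exceeds $\omega(0)$, so $w_0(s)=h(s,s)>0$ for $s\ge s^*$. For such $s$,
\[
w_0'(s)+H(s,w_0(s))=\sup_Z\big\{e^{s/2}L(Z)-e^sQ(Z)\big\}\le0 .
\]
Thus $w_0$ is a supersolution there. By Proposition \ref{prop:main}, $v=w_0$, that is, $\bar V(s,s)=e^s$. If $s<s^*$, there are $Z$ and $m>s$ with $e^{r/2}L(Z)>e^rQ(Z)$ on $[s,m]$. Using $h\ge g-N$ in \eqref{eq:plan} and integrating by parts,
\[
v(s)\ge w_0(s)+\int_s^me^{-\eta_Z(r-s)}\big(e^{r/2}L(Z)-e^rQ(Z)\big)\diff r>w_0(s).
\]

For the upper bound we remove the absorption, which can only raise the value, and use the representation by maxima of Mordecki and Salminen \cite{MS}. The $q$-potential of $f$ is $\bar f(x)=e^{x/2}/(q-\psi(1/2))$. Let $M$ be the maximum of $X-X_0$ up to an independent exponential time of rate $q$. It is exponential with rate $\Phi$, so
\[
e^x-\bar f(x)=\E\,\Gamma(x+M),\qquad\Gamma(x):=\Big(1-\frac1\Phi\Big)e^x-\Big(1-\frac1{2\Phi}\Big)\bar f(x).
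\]
Since $\Gamma^+$ is nondecreasing, $\E\,\Gamma^+(x+M)$ is a $q$-excessive majorant of $e^x-\bar f(x)$. Hence $\bar V(x,s)\le\bar f(x)+\E\,\Gamma^+(x+M)<\infty$. The right side equals $e^x$ when $\Gamma(x)\ge0$, which gives the upper bound in \eqref{eq:bounds}. The last assertion follows from Proposition \ref{prop:ode} and Remark \ref{rem:unique}.
\end{proof}

We evaluate \eqref{eq:bounds} for the two parameter sets of \cite{EO}. Both have $\sigma=0.1$, $q=0.1$ and $b=1$. In each case $W(x)=\sum_\theta e^{\theta x}/\psi'(\theta)$, summed over the roots of $\psi(\theta)=q$.

\subsection{Brownian motion}
With drift $0.05$, the roots are $-5\pm\sqrt{45}$. The two sides of \eqref{eq:bounds} are approximately $23.131$ and $23.132$, so $s^*\approx6.28$. The level reported in \cite{EO} is $5.2141$, which is the point where $g=\bar f$.

\subsection{Brownian motion with exponential jumps}
Here $\psi(\theta)=0.25\theta+0.005\theta^2-2\theta/(10+\theta)$. The roots are approximately $1.2682$, $-2.6923$ and $-58.576$, and $\eta(1)\approx1.3213$. The two sides of \eqref{eq:bounds} are approximately $31.58$ and $41.52$, so $6.90<s^*<7.46$. The level reported in \cite{EO} is $5.1963$.

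In both models the bank should stay in business up to a much higher record than reported there. The comparison between the models is also reversed: for these parameters, the model with jumps has the higher exit level.

\end{document}
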